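# On oblique projections for the feedback stabilisation of 1D parabolic equations with rough diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit feedback for nonautonomous parabolic equations uses the oblique projection onto the span of $M$ actuators along the orthogonal complement of the first $M$ eigenfunctions. For the Laplacian on an interval, Rodrigues and Sturm found actuators for which these projections stay bounded. We ask whether this is still possible for a variable, uniformly positive diffusion coefficient, when the actuators have disjoint intervals as domains.

The answer has two sharp thresholds. For Lipschitz coefficients an explicit placement gives the same limit norm as for the Laplacian. For Hölder exponents $\frac12<s<1$ this holds apart from $O(N^{2-2s+\varepsilon})$ values of $M\le N$, and in general no placement lowers the exponent $2-2s$. For each $s<\frac12$ there is a coefficient for which every placement, with arbitrary actuator profiles, gives norms growing at least like a power of $M$.

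Finally, for bounded measurable coefficients and small total actuator length, a placement at the zeros of the next eigenfunction gives the bound $O(\sqrt M)$ for infinitely many $M$. This suffices for stabilisation.

## 1. Introduction

Consider the controlled equation

$$\partial_t y-\partial_x(\nu(x)\partial_x y)+a(x,t)y=\sum_{j=1}^M u_j(t)1_{\omega_j}\quad\text{in }(0,L)\times(0,\infty),\tag{1.1}$$

under homogeneous Dirichlet or Neumann boundary conditions. Throughout, $\nu$ is measurable and $0<\nu_-\le\nu\le\nu_+<\infty$. Let $A=-\partial_x(\nu\partial_x)$ have eigenvalues $\alpha_1<\alpha_2<\dots$ and orthonormal eigenfunctions $e_i$. Put $E_M=\operatorname{span}\{e_1,\dots,e_M\}$ and $U_M=\operatorname{span}\{1_{\omega_1},\dots,1_{\omega_M}\}$.

Kunisch and Rodrigues [7] introduced the feedback

$$y\mapsto P_{U_M}^{E_M^\perp}(Ay+ay-\lambda y),\qquad\lambda>0,\tag{1.2}$$

where $P_{U_M}^{E_M^\perp}$ is the projection in $L^2(0,L)$ onto $U_M$ along $E_M^\perp$. For bounded $a$, it stabilises (1.1) for large $M$ if these projections stay bounded. For constant $\nu$ and $r\in(0,1)$, Rodrigues and Sturm [12] gave disjoint intervals of total length $rL$ for which the norms converge to

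$$C_r:=\frac{\sqrt r\,\pi}{2\sin(r\pi/2)}.$$

Their proof rests on exact trigonometric identities. Our question is whether the conclusion needs a homogeneous medium: *given $\nu$, can the actuators always be placed so that the projections stay bounded?*

**Main Result.** *Let $r\in(0,1)$, and take either boundary condition.*

1. *If $\nu$ is Lipschitz, there are explicit disjoint intervals of total length $rL$ for which the norms converge to $C_r$.*
2. *If $\nu\in C^s$ with $\frac12<s<1$, and $\varepsilon>0$, the same holds outside a set containing $O(N^{2-2s+\varepsilon})$ integers $M\le N$. In this class the exponent $2-2s$ cannot be lowered by any choice of disjoint intervals.*
3. *If $0<s<\frac12$, there is $\nu\in C^s$ for which the norms tend to infinity for every choice of disjoint intervals.*

To our knowledge, the published bounds for these projections with indicator actuators concern constant diffusion on intervals and boxes [7, 10, 12]. Some later constructions replace eigenfunctions by auxiliary functions [11], and so do not meet this question.

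The spaces $E_M$ are analogues of the variable bandwidth spaces of Gröchenig and Klotz [5], who prove sampling theorems and necessary density conditions on the line. Here the number of actuators is exactly the dimension, and the issue is uniformity in $M$. Obstructions at critical density are known for exponential bases on a specially constructed subset of the line [6] and on balls in higher dimension [9, 13]. Our obstruction comes from the edge of a spectral band.

Several tools are borrowed. The resolvent estimate in Sect. 4 adapts one of Djakov and Mityagin [4]. Hölder coefficients assembled from resonant periodic pieces go back to [2], and were used for wave observability in [1]. Interpolation at the zeros of the next eigenfunction is classical in the theory of $n$-widths [8].

Sect. 2 states the results precisely, and Sect. 3 collects some facts on projections. Sects. 4, 5 and 6 prove the three main theorems. The appendix contains an eigenvalue estimate.

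*Notation.* We write $H=L^2(0,L)$, with scalar product $(\cdot,\cdot)$, and complexify it when using resolvents. The symbol $\|\cdot\|$ denotes $L^2$ norms and operator norms, and $P_F$ is the orthogonal projection onto $F$. The operator $A$ is defined by the form $\int\nu|y'|^2$ on $V=H_0^1(0,L)$ or $V=H^1(0,L)$. Its spectral projections are written $1_I(A)$. Positive constants $c,C$ may change from line to line.

We use standard Sturm oscillation theory [14]. In particular, the eigenvalues are simple and $e_{M+1}$ has exactly $M$ interior zeros. By the min–max principle,

$$\nu_-(\pi M/L)^2\le\alpha_{M+1}\le\nu_+(\pi(M+1)/L)^2.\tag{1.3}$$

## 2. Main results

We set $\|P_U^{E_M^\perp}\|=+\infty$ when $H$ is not the direct sum of $U$ and $E_M^\perp$. All results hold for both boundary conditions.

Let $T=\int_0^L\nu^{-1/2}$ and $\tau(x)=\frac\pi T\int_0^x\nu^{-1/2}$. We transport the location called mxe in [12] by setting

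$$\omega_j=\tau^{-1}(I_j),\qquad I_j=\Big(\frac{(2j-1-r_M)\pi}{2M},\frac{(2j-1+r_M)\pi}{2M}\Big),\qquad 1\le j\le M.\tag{2.1}$$

Here $r_M\in(0,1)$ is the unique number for which $\sum_j|\omega_j|=rL$.

**Main Theorem 2.1.** *Let $r\in(0,1)$ and $\nu\in H^s(0,L)$ with $\frac12<s\le1$. Place the actuators as in (2.1).*

(a) *If $s=1$, then $\|P_{U_M}^{E_M^\perp}\|\to C_r$ as $M\to\infty$.*

(b) *If $s<1$ and $\theta>2-2s$, there is $\mathcal B\subset\mathbb N$ with $\#(\mathcal B\cap[1,N])=O(N^\theta)$ such that the same limit holds along $M\notin\mathcal B$.*

For the lower bounds we allow more general actuators. Call $U$ *admissible* if it is spanned by $M$ nonzero functions in $H$ which vanish, respectively, outside pairwise disjoint intervals $\omega_1,\dots,\omega_M$. Their profiles and lengths are arbitrary. Define

$$\Lambda_M=\inf\big\{\|P_U^{E_M^\perp}\|:\ U\text{ admissible}\big\}\ge1.$$

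**Main Theorem 2.2.** (a) *Let $0<s<\frac12$. There are $\nu\in C^s([0,L])$ with $\frac12\le\nu\le2$, and $c,\gamma>0$, such that $\Lambda_M\ge cM^\gamma$ for all $M\ge1$.*

(b) *Let $\frac12\le s<1$ and $0<\theta<2-2s$. There are $\nu\in C^s([0,L])$ with $\frac12\le\nu\le2$, and $c,\gamma>0$, such that for all large $N$ at least $cN^\theta$ integers $M\le N$ satisfy $\Lambda_M\ge cM^\gamma$.*

Since $C^s\subset H^{s'}$ for $s'<s$, these two theorems imply the Main Result. The third theorem needs no regularity.

**Main Theorem 2.3.** *Let $0<r\le\frac14\sqrt{\nu_-/\nu_+}$ and $M\ge1$. There are disjoint intervals $\omega_j$ of length $rL/M$, one around each interior zero of $e_{M+1}$, with $\int_{\omega_j}e_{M+1}=0$. For these actuators,*

$$\|P_{U_M}^{E_M^\perp}\|\le\frac{\pi}{\sqrt{8r}}\left(1+\sqrt{\frac{\nu_+}{\nu_-}\,\frac{\alpha_{M+1}}{\alpha_{M+1}-\alpha_M}}\right).\tag{2.2}$$

*Moreover, $\alpha_{M+1}/(\alpha_{M+1}-\alpha_M)\le M$ for infinitely many $M$.*

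The stability theorem of [7], recalled in [10, (1.5)], can be applied with diffusion $A+1$ and reaction $a-1$. It states that (1.2) is exponentially stabilising if

$$\alpha_{M+1}+1>\big(6+4\|P_{U_M}^{E_M^\perp}\|^2\big)\|a-1\|_\infty^2.$$

Along the sequence in Main Theorem 2.3 the right side is $O(M)$, while the left side is of order $M^2$. This gives the following.

**Corollary 2.4.** *Let $a$ be bounded and measurable, let $\lambda>0$, and take $r$ and the actuators as in Main Theorem 2.3. Then (1.2) stabilises (1.1) exponentially for infinitely many $M$.*

Thus the feedback can be used even in the media of Main Theorem 2.2(a), where no subsequence of admissible projections is bounded.

**Remark 2.5.** For constant $\nu$, the placement in Main Theorem 2.3 is the location uni of [12] under Dirichlet conditions, and the location mxe under Neumann conditions.

**Remark 2.6.** We do not decide whether $\Lambda_M$ has a bounded subsequence for every $\nu\in C^{1/2}$. The exponent $\gamma$ is not optimised.

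## 3. Some properties of oblique projections

For subspaces $U,E$ of dimension $M$, let

$$\mathfrak m(U,E)=\min_{u\in U,\ \|u\|=1}\|P_Eu\|=\min_{f\in E,\ \|f\|=1}\|P_Uf\|.$$

This is the $M$-th singular value of $P_EP_U$. By [12, Lemma 3.3 and Corollary 3.5], $H=U\oplus E^\perp$ exactly when $\mathfrak m(U,E)>0$, and then $\|P_U^{E^\perp}\|=1/\mathfrak m(U,E)$. Singular values are 1-Lipschitz in the operator norm, so

$$|\mathfrak m(U,E)-\mathfrak m(U',E')|\le\|P_U-P_{U'}\|+\|P_E-P_{E'}\|.\tag{3.1}$$

**Lemma 3.1.** *Let $K=\|P_U^{E^\perp}\|<\infty$. Then*

$$\|v\|\le K\|P_Ev\|+2K\|v-P_Uv\|\quad\text{for }v\in H,\tag{3.2}$$

$$\|h\|\le K\|h-P_Eh\|\quad\text{for }h\in U^\perp.\tag{3.3}$$

*Proof.* We have $\|P_Uv\|\le K\|P_EP_Uv\|\le K\|P_Ev\|+K\|v-P_Uv\|$, which gives (3.2). For (3.3), put $f=P_Eh$. Then

$$\|f\|^2=(h,f-P_Uf)\le\sqrt{1-K^{-2}}\,\|h\|\,\|f\|,$$

so $\|h-f\|^2=\|h\|^2-\|f\|^2\ge K^{-2}\|h\|^2$. ∎

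## 4. The case of Sobolev coefficients

### 4.1. Comparison with the Laplacian

Put $b=\frac14\log(\nu\circ\tau^{-1})$. The map $Wg=\sqrt{\pi/T}\,(e^{-b}g)\circ\tau$ is unitary from $L^2(0,\pi)$ onto $H$. A change of variables gives $W^{-1}AW=(\pi/T)^2A_b$, where $A_b$ is defined by the form

$$\int_0^\pi e^{2b}\,|(e^{-b}g)'|^2,\qquad e^{-b}g\in H_0^1(0,\pi)\ \text{ or }\ H^1(0,\pi).$$

Let $Q_M^b$ be the orthogonal projection onto the span of the first $M$ eigenfunctions of $A_b$. Note that $A_0$ is the Laplacian.

**Theorem 4.1.** *Let $b\in C([0,\pi])$ and $0<\beta<1$. Put*

$$q_n=\frac n\pi\int_0^\pi b(t)\cos nt\,dt,\qquad\varepsilon_M^2=\sum_{n\in\mathbb Z}\frac{q_n^2}{(1+|n-2M|)^\beta}.$$

*Then $\|Q_M^b-Q_M^0\|\le C\varepsilon_M$, with $C$ depending only on $\beta$.*

*Proof.* The left side is at most 1, so we may assume that $\varepsilon_M$ is small.

We may also assume that $b$ is smooth. Indeed, $(A_b+1)^{-1}f=e^by$, where $\int e^{2b}(y'v'+yv)=\int e^bfv$ for all test functions $v$. This resolvent is therefore norm continuous under uniform convergence of $b$. So is $Q_M^b$, because the eigenvalues are simple. The Fejér means of the cosine series of $b$ converge uniformly and do not increase any $|q_n|$.

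For smooth $b$ we have $A_b=B^*B$, where $Bg=g'-b'g$ on $H^1_0$ or $H^1$. Consider the selfadjoint operator

$$D=\begin{pmatrix}0&B^*\\B&0\end{pmatrix}=D_0+Z,\qquad Z(g_1,g_2)=-b'\,(g_2,g_1).$$

The operator $D_0$ has an orthonormal eigenbasis with $D_0\Phi_j=j\Phi_j$, $j\in\mathbb Z$. It is $\Phi_j=\pi^{-1/2}(\sin jt,\cos jt)$ in the Dirichlet case and $\Phi_j=\pi^{-1/2}(\cos jt,-\sin jt)$ in the Neumann case. Integration by parts gives $|(Z\Phi_j,\Phi_k)|=|q_{j+k}|$.

Let $\mu=M+\frac12$ in the Dirichlet case and $\mu=M-\frac12$ in the Neumann case. For $z=\pm\mu+\mathrm iy$, put $G=|D_0-z|^{-1/2}$. Estimating by the Hilbert–Schmidt norm,

$$\|GZG\|^2\le\sum_nq_n^2\sum_j\frac1{|j-z|\,|n-j-z|}.$$

Let $p\le p'$ be the two factors in the denominator, and let $\delta=(1-\beta)/2$. We have

$$p'\ge c(1+|n\mp2M|+|y|),\qquad(pp')^{-1}\le p^{-1-\delta}(p')^{-\beta-\delta}.$$

As $\mu$ is a half-integer, the sum of $p^{-1-\delta}$ over $j$ is at most $C$. Since $|q_{-n}|=|q_n|$, it follows that

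$$\|GZG\|\le C\varepsilon_M(1+|y|)^{-\delta/2}\le\tfrac12.$$

Write $(D_0-z)^{-1}=G\Omega G$ with $\Omega$ unitary. The Neumann series shows that $D-z$ is invertible and that

$$\|(D-z)^{-1}-(D_0-z)^{-1}\|=\Big\|\sum_{k\ge1}G\Omega(-GZG\Omega)^kG\Big\|\le C\varepsilon_M(1+|y|)^{-1-\delta/2}.$$

The operator $\operatorname{sgn}(D\mp\mu)$ is the strong limit of $\frac1\pi\int_{-Y}^Y(D\mp\mu-\mathrm iy)^{-1}dy$ as $Y\to\infty$, and likewise for $D_0$. Integrating the last estimate for both signs gives

$$\|1_{(-\mu,\mu)}(D)-1_{(-\mu,\mu)}(D_0)\|\le C\varepsilon_M<1.$$

Since $D^2=\operatorname{diag}(B^*B,BB^*)$, the upper left blocks of these projections are $1_{[0,\mu^2)}(A_b)$ and $Q_M^0$. Projections at distance less than 1 have equal rank, so the former is $Q_M^b$. ∎

### 4.2. Proof of Main Theorem 2.1

The function $b$ is continuous, and $W^{-1}1_{\omega_j}$ is a multiple of $e^b1_{I_j}$. With $U_M^0=\operatorname{span}\{1_{I_j}\}$, comparison on each $I_j$ gives

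$$\|W^{-1}P_{U_M}W-P_{U_M^0}\|\le C\max_j\operatorname{osc}_{I_j}b\longrightarrow0.$$

Continuity of $(\tau^{-1})'$ gives $rL=r_ML+o(1)$, so $r_M\to r$. Let $E_M^0$ be the range of $Q_M^0$. By [12, Main Theorems 2.1 and 2.3], for $M\ge2$ and both boundary conditions,

$$\mathfrak m(U_M^0,E_M^0)^2=\frac{4M^2}{r_M\pi^2(M-1)^2}\sin^2\frac{(M-1)r_M\pi}{2M}\longrightarrow C_r^{-2}.$$

By (3.1) and Theorem 4.1, the norms tend to $C_r$ along any sequence on which $\varepsilon_M\to0$.

The map $\tau$ is bi-Lipschitz and the logarithm is Lipschitz on $[\nu_-,\nu_+]$. Hence $b$ and its even periodic extension belong to $H^s$, and

$$\sum_{n\ne0}q_n^2|n|^{2s-2}<\infty.\tag{4.1}$$

For $s=1$, dominated convergence gives $\varepsilon_M\to0$, which proves (a).

For (b) we may assume $\theta<1$. Choose $0<\delta<\theta-(2-2s)$ and put $\beta=3-2s-\theta+\delta$, so that $2-2s<\beta<1$. The sum $\sum_{M=N}^{2N}(1+|n-2M|)^{-\beta}$ is at most $CN^{1-\beta}$ for $0<|n|\le8N$, and at most $CN|n|^{-\beta}$ for $|n|>8N$. In both ranges it is at most $CN^{\theta-\delta}|n|^{2s-2}$. By (4.1),

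$$\sum_{M=N}^{2N}\varepsilon_M^2\le CN^{\theta-\delta}.$$

So $\mathcal B=\{M:\varepsilon_M^2>M^{-\delta}\}$ has at most $CN^\theta$ elements in $[N,2N]$. Summation over dyadic intervals proves (b). ∎

## 5. The case of oscillating Hölder coefficients

### 5.1. A single periodic piece

Main Theorem 2.2 will follow from a local statement, which assumes only ellipticity outside one subinterval.

**Theorem 5.1.** *There are absolute constants $\sigma_0,c>0$ with the following property. Let $0<\sigma\le\sigma_0$, $0<\eta\le\sigma^2$ and $k>0$, and let $n\ge\sigma^{-3}\eta^{-1}$ be an integer. Suppose that $\frac12\le\nu\le2$, and that*

$$\nu(x)=1+2\eta\sin(2k(x-x_0))\quad\text{on }J=(x_0,x_0+n\pi/k)\subset(0,L).\tag{5.1}$$

*Then $\Lambda_M\ge c\sigma^{-1/18}$ for every $M$ such that*

$$\alpha_M\in k^2\,[1+\eta+\sigma\eta,\ 1+\eta+2\sigma\eta].\tag{5.2}$$

An affine change of variable preserves $\Lambda_M$. In this subsection we may therefore assume that $k=1$, that $J$ has length $\ell=n\pi$, and that $\nu=1-2\eta\cos2x$ on $J$. All constants here are absolute, and $\sigma_0$ is small.

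The idea is as follows. The periodic medium has a gap close to $(1-\eta,1+\eta)$, and (5.2) puts $\alpha_M$ just above it. We take a control which excites modes just above the gap and none below it. Cutting this control slowly into pieces almost preserves both membership of $U$ and the absence of low modes. But $E_M$ has too few modes above the gap to detect all the pieces.

We need three lemmas. The first is a commutator form of an estimate of Davis and Kahan [3].

**Lemma 5.2.** *If $\varphi$ is Lipschitz and $0\le t_1<t_2$, then*

$$\|1_{[0,t_1^2]}(A)\,\varphi\,1_{[t_2^2,\infty)}(A)\|\le\frac{\|\sqrt\nu\,\varphi'\|_\infty}{t_2-t_1}.$$

*Proof.* Let $B=\sqrt\nu\,\partial_x$ on $V$, so that $A=B^*B$, and form $D$ from $B$ as in Sect. 4. Multiplication by $\varphi$ preserves the domain of $D$, and

$$(D\varphi-\varphi D)(g_1,g_2)=\sqrt\nu\,\varphi'\,(-g_2,g_1).$$

For $X=1_{[t_2,\infty)}(|D|)\,\varphi\,1_{[0,t_1]}(|D|)$ this gives

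$$t_2\|X\|\le\|DX\|\le t_1\|X\|+\|\sqrt\nu\,\varphi'\|_\infty.$$

The operator in the statement is the upper left block of $X^*$. ∎

**Lemma 5.3.** *There is $\psi$ in the domain of $A$, supported in the middle third of $J$, with*

$$\|\psi\|=1,\qquad|\psi|\le C\ell^{-1/2},\qquad\|(A-1-\eta)\psi\|\le C\sigma^2\eta.$$

*Proof.* Let $y_0=\cos x+\frac38\eta\cos3x$. On $J$ we have

$$-\nu y_0'=(1+\eta)\sin x+\tfrac18\eta\sin3x-\tfrac94\eta^2\cos2x\sin3x,$$

so $-(\nu y_0')'=(1+\eta)y_0+O(\eta^2)$ uniformly. Let $\chi$ be a fixed smooth bump rescaled to the middle third of $J$, and put $\psi=\chi y_0/\|\chi y_0\|$. Here $\|\chi y_0\|^2\ge c\ell$, and $\chi',\chi''=O(1/\ell)$. The residual is thus at most $C(\eta^2+1/\ell)\le C\sigma^2\eta$. ∎

**Lemma 5.4.** *The function $\rho=\sum_{1<\alpha_i\le\alpha_M}e_i^2$ satisfies $\int_J\rho\le C\sqrt\sigma\,\eta\ell$.*

*Proof.* Let $A_J$ be the Dirichlet realisation of $-\partial_x(\nu\partial_x)$ on $J$, with eigenvalues $\alpha_i^J$.

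*Step 1.* We show that at most $C\sqrt\sigma\,\eta n$ of these lie in

$$\mathcal I=[1-\eta/2,\ 1+\eta+4\sigma\eta].$$

For $\alpha=1+\kappa\eta$ with $|\kappa|\le2$, let $\Theta$ be the Prüfer angle which vanishes at the left end of $J$. It solves $\Theta'=\nu^{-1}\cos^2\Theta+\alpha\sin^2\Theta$. Its terminal value is strictly increasing in $\alpha$, and is a multiple of $\pi$ exactly at the eigenvalues.

The function $\phi=\Theta-x$ satisfies

$$\phi'=\eta\big(2\cos2x\cos^2(x+\phi)+\kappa\sin^2(x+\phi)\big)+O(\eta^2).$$

Let $\phi_m$ be its value after $m$ periods of length $\pi$. Since $\phi$ varies by $O(\eta)$ over one period,

$$\phi_{m+1}-\phi_m=\tfrac{\pi\eta}2(\kappa+\cos2\phi_m)+O(\eta^2).$$

In particular, all steps have size at most $C\eta\le\sqrt\sigma$.

For $\kappa=-\frac12$, the step is positive when $\phi_m$ is within $\pi/8$ of $\pi\mathbb Z$. These zones cannot be crossed downwards, so $\phi_n\ge\phi_0-2\pi$.

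For $\kappa=1+4\sigma$, the step is at most $C\sigma\eta$ when $\phi_m$ is within $\sqrt\sigma$ of $\frac\pi2+\pi\mathbb Z$. Crossing one such zone upwards takes at least $c/(\sqrt\sigma\,\eta)$ steps. Hence $\phi_n\le\phi_0+2\pi+C\sqrt\sigma\,\eta n$.

Subtracting the two bounds proves the claim, because $\sqrt\sigma\,\eta n\ge\sigma^{-5/2}\ge1$.

*Step 2.* Let $\zeta$ be the increasing affine function mapping $[1,1+\eta+2\sigma\eta]$ onto $[-1,1]$. Put

$$F=(1+\zeta^{2p})^{-1},\qquad p=\lceil\sigma^{-2}\rceil+1.$$

Then $0\le F\le1$, and $F\ge\frac12$ on $[1,\alpha_M]$. Outside $\mathcal I$ we have $|\zeta|\ge1+\sigma$, so Bernoulli's inequality gives $F\le\sigma\zeta^{-2}$ there.

By min–max, $\alpha_i^J=(i/n)^2(1+O(\eta))$ uniformly in $i$. Thus, for $t\ge1$, at most $Ct\eta n$ indices satisfy $|\zeta(\alpha_i^J)|\le t$. Dyadic summation shows that the eigenvalues outside $\mathcal I$ contribute at most $C\sigma\eta n$ to $\operatorname{tr}F(A_J)$. Together with Step 1, this gives

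$$\operatorname{tr}F(A_J)\le C\sqrt\sigma\,\eta n.$$

*Step 3.* Restrict the form of $A$ to functions vanishing at both ends of $J$. The resulting operator $A'$ has $A_J$ as a direct summand. For nonreal $z$, the resolvents of $A$ and $A'$ agree on every $f$ for which $(A-z)^{-1}f$ vanishes at these two points. Their difference therefore has rank at most 2.

The function $F$ is a sum of $2p$ simple fractions with nonreal poles. So $F(A)-F(A')$ has rank at most $4p$, and its norm is at most 1. Consequently,

$$\int_J\rho\le2\operatorname{tr}\big(1_JF(A)1_J\big)\le2\operatorname{tr}F(A_J)+8p\le C\sqrt\sigma\,\eta n.\qquad∎$$

*Proof of Theorem 5.1.* Write $E=E_M$, and let $U$ be admissible with $K=\|P_U^{E^\perp}\|<\infty$.

*Step 1: the intervals are short.* Choose a nonzero combination $h$ of the first two sine modes of $\omega_j$ which is orthogonal to the $j$-th actuator. Extended by zero, it belongs to $V\cap U^\perp$. By (3.3) and $\alpha_{M+1}\ge1$,

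$$\|h\|^2\le K^2\|h-P_Eh\|^2\le K^2\int\nu|h'|^2\le2K^2(2\pi/|\omega_j|)^2\|h\|^2.$$

Thus $|\omega_j|\le CK$. Multiplication by a function which is constant on each $\omega_j$ preserves $U$. So, for Lipschitz $\varphi$ and $u\in U$,

$$\|(1-P_U)(\varphi u)\|\le CK\|\varphi'\|_\infty\|u\|.\tag{5.3}$$

*Step 2: a control without low modes.* Take $\psi$ from Lemma 5.3 and put

$$f=1_{[1+\eta/2,\,\alpha_M]}(A)\psi\in E,\qquad u=P_U^{E^\perp}f.$$

By (5.2), the eigenvalues outside this window are at distance at least $\sigma\eta$ from $1+\eta$. Hence $\|\psi-f\|\le C\sigma$. Also $\|u\|\le K$ and $P_Eu=f$. It follows that $u$ is in the range of $1_{[1+\eta/2,\infty)}(A)$, and that

$$(u,\psi)=\|f\|^2+(u,\psi-f)\ge1-CK\sigma.\tag{5.4}$$

*Step 3: cutting the control.* Let $R=\sigma^{-1/6}\eta^{-1}\le\ell/6$. Let $\varphi_i$ be those hat functions of the grid $R\mathbb Z$ whose supports $J_i$ meet the middle third of $J$. They sum to 1 there, and there are at most $\ell/R$ of them. The $J_i$ lie in $\overline J$ and cover almost every point at most twice.

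Every sum $\sum_i\pm\varphi_i$ has Lipschitz constant at most $2/R$. For any bounded operator $S$, the quantity $\sum_i\|S(\varphi_iu)\|^2$ is the average of $\|S(\sum_i\pm\varphi_iu)\|^2$ over all signs.

Write $P_E=P_-+P_+$, where $P_-=1_{[0,1]}(A)$ and $P_+=1_{(1,\alpha_M]}(A)$. Take first $S=1-P_U$ and use (5.3). Then take $S=P_-$ and use Lemma 5.2 with $t_1=1$ and $t_2^2=1+\eta/2$. After Cauchy–Schwarz we obtain

$$\sum_i\|(1-P_U)(\varphi_iu)\|\le\sqrt{\frac\ell R}\,\frac{CK^2}R,\qquad\sum_i\|P_-(\varphi_iu)\|\le\sqrt{\frac\ell R}\,\frac{CK}{R\eta}.$$

Cauchy–Schwarz in each coefficient $(\varphi_iu,e_j)$ gives $\|P_+(\varphi_iu)\|^2\le\int_{J_i}\rho\int_{J_i}u^2$. So, by Lemma 5.4,

$$\sum_i\|P_+(\varphi_iu)\|\le2K\Big(\int_J\rho\Big)^{1/2}\le CK\sqrt{\frac\ell R}\,\big(\sqrt\sigma\,\eta R\big)^{1/2}.$$

Our choice of $R$ gives $(R\eta)^{-1}=(\sqrt\sigma\,\eta R)^{1/2}=\sigma^{1/6}$. Applying (3.2) to each $\varphi_iu$, we find

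$$\sum_i\|\varphi_iu\|\le CK^3\sigma^{1/6}\sqrt{\ell/R}.$$

Finally, $\|1_{J_i}\psi\|\le C\sqrt{R/\ell}$, so

$$(u,\psi)=\sum_i(\varphi_iu,\psi)\le CK^3\sigma^{1/6}.$$

Together with (5.4), this yields $1\le CK^3\sigma^{1/6}$. ∎

### 5.2. Proof of Main Theorem 2.2

In case (a) put $\theta=1$. In case (b) increase $\theta$, if necessary, so that $1-s<\theta<2-2s$. In both cases $1-s<\theta\le1$, and we can fix $\delta>0$ with

$$2\delta\le s,\qquad\theta+4\delta<2-2s.$$

For large $N=2^m$, put $\eta=N^{-s}$, $\sigma=N^{-\delta}$ and $n=\lceil\sigma^{-3}\eta^{-1}\rceil$. The interval

$$\mathcal I_N=[N^2,(N+N^\theta)^2]$$

has length at most $3N^{1+\theta}$. A window (5.2) with $N/2\le k\le2N$ has length at least $\sigma\eta N^2/4$. Thus $\mathcal I_N$ is covered by at most $CN^{\theta-1+s+\delta}$ such windows.

Assign to each window an interval $J$ of length $n\pi/k\le CN^{s+3\delta-1}$. The total length needed for one $N$ is at most

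$$CN^{\theta-2+2s+4\delta}.$$

The exponent is negative, so these lengths are summable over dyadic $N$. For large $m_0$ we can therefore place all the intervals with $m\ge m_0$ disjointly in $(0,L)$. Define $\nu$ by (5.1) on each of them, and put $\nu=1$ elsewhere. Then $\frac12\le\nu\le2$.

Within one $J$ we have

$$|\nu(x)-\nu(x')|\le4\eta\min\{1,k|x-x'|\}\le8|x-x'|^s.$$

Since $\nu=1$ at the ends of every $J$, it follows that $\nu\in C^s([0,L])$.

If $\alpha_M\in\mathcal I_N$, then $M$ is comparable to $N$ by (1.3), and Theorem 5.1 gives $\Lambda_M\ge cM^{\delta/18}$.

In case (a), the intervals $\mathcal I_N=[N^2,4N^2]$ contain all but finitely many eigenvalues. As $\Lambda_M\ge1$, the bound holds for all $M$ after decreasing $c$.

In case (b), Proposition A.1 and $\theta>1-s$ show that $\mathcal I_N$ contains at least $cN^\theta$ eigenvalues for large $N$. Their indices are at most $CN$. Since this holds for every large dyadic $N$, the stated count follows. ∎

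## 6. The case of measurable coefficients

Here we prove Main Theorem 2.3. Write $\alpha=\alpha_{M+1}$, $e=e_{M+1}$, $d=\sqrt{\nu_-/\alpha}$ and $l=rL/M$. By (1.3) and the assumption on $r$,

$$l\le\pi d/2,\qquad d\le L/(\pi M).\tag{6.1}$$

Let $y\not\equiv0$ solve $-(\nu y')'=\alpha y$. On an interval joining a zero of $y$ to a zero of $\nu y'$, we have $\int\nu|y'|^2=\alpha\int y^2$. By Poincaré's inequality, this interval has length at least $\pi d/2$. Distinct zeros of $y$ are therefore at least $\pi d$ apart.

So, if $z_1,\dots,z_M$ are the interior zeros of $e$, the intervals

$$O_j=(z_j-\pi d/2,\ z_j+\pi d/2)$$

are disjoint and lie in $(0,L)$. The function $e$ has opposite signs on the two halves of $O_j$. Sliding an interval of length $l$ across $z_j$, we find $\omega_j\subset O_j$ with $z_j\in\omega_j$ and $\int_{\omega_j}e=0$.

The next lemma shows that $U_M^\perp$ satisfies the same Poincaré inequality as $E_M^\perp$.

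**Lemma 6.1.** *Put $[f,g]=\int\nu f'g'-\alpha(f,g)$. Then $[h,h]\ge0$ for all $h\in V\cap U_M^\perp$.*

*Proof.* Let $v$ solve $-(\nu v')'=\alpha v$ with $\nu(ev'-e'v)=1$. Define

$$S(x,\xi)=e(\xi)v(x)-e(x)v(\xi),\qquad w_j(x)=-\int_0^xS(x,\xi)1_{\omega_j}(\xi)\,d\xi.$$

Then $-(\nu w_j')'-\alpha w_j=1_{\omega_j}$. The function $w_j$ vanishes to the left of $\omega_j$. To the right it is a multiple of $e$, because $\int_{\omega_j}e=0$. It thus satisfies both boundary conditions, and

$$[w_j,g]=\int_{\omega_j}g\quad\text{for all }g\in V.$$

The same description of the functions $w_k$ gives $[w_j,w_k]=0$ for $j\ne k$. By the separation of zeros, $S(x,\xi)>0$ for $0<x-\xi<\pi d$. Hence $w_j<0$ on $\omega_j$, and $[w_j,w_j]<0$.

Suppose that $h\in V\cap U_M^\perp$ and $[h,h]<0$. Then $w_1,\dots,w_M,h$ are pairwise orthogonal for $[\cdot,\cdot]$, and they span a space of dimension $M+1$ on which this form is negative definite. This contradicts min–max, since $A-\alpha$ has exactly $M$ negative eigenvalues. ∎

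*Proof of Main Theorem 2.3.* Let $f\in E_M$. The function $\psi_j=1_{O_j}\cos((x-z_j)/d)$ belongs to $V$ and has mean at least $2/\pi$ on $\omega_j$. Choose $g=\sum_jc_j\psi_j$ with the same mean as $f$ on each $\omega_j$. Using $\|\psi_j\|^2=d^2\|\psi_j'\|^2=\pi d/2$ and (6.1), we get

$$\|g\|^2\le\frac{\pi^3d}{8l}\|P_{U_M}f\|^2\le\frac{\pi^2}{8r}\|P_{U_M}f\|^2,\qquad\int\nu|g'|^2\le\frac{\nu_+}{\nu_-}\,\alpha\|g\|^2.$$

Apply Lemma 6.1 to $h=f-g$, and split $h$ into its components in $E_M$ and $E_M^\perp$. This gives

$$0\le[h,h]\le-(\alpha-\alpha_M)\|f-P_{E_M}g\|^2+\int\nu|g'|^2.$$

Therefore

$$\|f\|\le\|g\|+\|f-P_{E_M}g\|\le\frac\pi{\sqrt{8r}}\left(1+\sqrt{\frac{\nu_+}{\nu_-}\,\frac\alpha{\alpha-\alpha_M}}\right)\|P_{U_M}f\|,$$

which is (2.2) by Sect. 3.

Finally, if $\alpha_{M+1}/(\alpha_{M+1}-\alpha_M)>M$ for all large $M$, then $\alpha_{M+1}/M<\alpha_M/(M-1)$ for all large $M$. This would give $\alpha_M=O(M)$, contrary to (1.3). ∎

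## Appendix

**Proposition A.1.** *If $\nu\in C^s([0,L])$ with $0<s<1$, then $\sqrt{\alpha_M}=\pi M/T+O(M^{1-s})$.*

*Proof.* This is a standard form of Weyl's law. The function $b$ of Sect. 4 belongs to $C^s$. Mollification at scale $1/M$ gives $\tilde b$ with

$$\|b-\tilde b\|_\infty\le CM^{-s},\qquad\|\tilde b'\|_\infty\le CM^{1-s}.$$

The eigenvalues of $A_b$ are the min–max values of $\int e^{2b}|y'|^2/\int e^{2b}y^2$. Replacing $b$ by $\tilde b$ changes them by a factor $1+O(M^{-s})$.

The form of $A_{\tilde b}$ is $\|g'-\tilde b'g\|^2$, and $\|g'-\tilde b'g\|=\|g'\|+O(M^{1-s})\|g\|$. So the square root of its $M$-th eigenvalue is $M+O(M^{1-s})$. The claim follows from $W^{-1}AW=(\pi/T)^2A_b$. ∎

## References

[1] C. Castro, E. Zuazua, *Concentration and lack of observability of waves in highly heterogeneous media*, Arch. Ration. Mech. Anal. 164 (2002).

[2] F. Colombini, E. De Giorgi, S. Spagnolo, *Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps*, Ann. Scuola Norm. Sup. Pisa (4) 6 (1979).

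[3] C. Davis, W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970).

[4] P. Djakov, B. Mityagin, *Bari–Markus property for Riesz projections of 1D periodic Dirac operators*, arXiv:0901.0856.

[5] K. Gröchenig, A. Klotz, *What is variable bandwidth?*, arXiv:1512.06663.

[6] G. Kozma, S. Nitzan, A. Olevskii, *A set with no Riesz basis of exponentials*, Rev. Mat. Iberoam. 39 (2023).

[7] K. Kunisch, S. S. Rodrigues, *Explicit exponential stabilization of nonautonomous linear parabolic-like systems by a finite number of internal actuators*, ESAIM Control Optim. Calc. Var. 25 (2019), article 67.

[8] A. A. Melkman, C. A. Micchelli, *Spline spaces are optimal for $L^2$ $n$-width*, Illinois J. Math. 22 (1978).

[9] J. Ortega-Cerdà, *There are no Riesz bases of exponentials in balls and triangles*, arXiv:2609.18426.

[10] S. S. Rodrigues, *Semiglobal exponential stabilization of nonautonomous semilinear parabolic-like systems*, arXiv:1903.07667.

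[11] S. S. Rodrigues, *Semiglobal oblique projection exponential dynamical observers for nonautonomous semilinear parabolic-like equations*, arXiv:2011.05222.

[12] S. S. Rodrigues, K. Sturm, *On the explicit feedback stabilisation of 1D linear nonautonomous parabolic equations via oblique projections*, arXiv:1808.01125.

[13] Z. Wan, *Sets with no Riesz bases of exponentials*, arXiv:2609.16674.

[14] A. Zettl, *Sturm–Liouville Theory*, American Mathematical Society, 2005.
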